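\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,mdframed}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Zh}{\widehat{\mathbb{Z}}}
\newcommand{\Kp}{K_{\mathbf p}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\lcm}{lcm}

\title{Recovering the Real Place from Two Primes:\\ An Exact Scaling Law for Ball-Gated Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

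\begin{document}
\maketitle

\begin{abstract}
An integer has a real coordinate and a $p$-adic coordinate for every prime $p$, but a proxi-adelic layer receives only finitely many of them.
We ask what a linear combination of $J$ indicators of $p$-adic balls can express about the coordinates it does not receive, when its inputs are the integers $0\le n<N$.
With one prime, or with disjoint balls, it recovers nothing as long as $J=o(N)$.
With overlapping balls at two primes, we prove an exact staircase law. If the order of $J$ lies strictly between $N^{k/(k+1)}$ and $N^{(k+1)/(k+2)}$, the best accuracy on almost all inputs is the distance from the target to the functions that are polynomial of degree at most $k$ in the real coordinate $n/N$.
The same law holds for $\Q_\ell$-valued layers, with the $\ell$-adic coordinate replacing the real one.
For any finite set of at least two primes, we show that layers of size $N^{1-\delta}$ recover, as $\delta\to0$, the place in which their weights lie and no other missing place, and that the real place first appears at exponent $1/2$.
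If all primes are available, any budget of larger order than $\sqrt N$ gives arbitrary accuracy.
\end{abstract}

\section{Introduction}

\citet{guigon} build neural layers on $\R^{d_0}\times\prod_{i=1}^M\Q_{p_i}^{d_i}$ in which the different fields communicate through indicators of $p$-adic balls. They propose three kinds of gating, by partitions, by covers and by cosines, and prove that each is universal. Their setting is topological. The coordinates vary independently, so a layer can only represent functions of the coordinates it is given.

For arithmetic data, the coordinates are all readings of one number. An integer $0\le n<N$ has magnitude $n/N\in[0,1]$ and an image in each $\Z_p$, and any one of these determines the others. A layer with $N$ gates at a single prime can store an arbitrary function of $n$ as a table. On such data, a place left out of the architecture can therefore be bought back with gates. \emph{Which missing places cost much less than the table, and how much do they cost?}

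\paragraph{Why one would expect none.}
Take $J=o(N)$ gates and try to compute $n/N$. Each gate tests a congruence. The gates whose modulus is much larger than $J$ together fire on only $o(N)$ inputs. Each of the others fires on a progression spread evenly through the interval, and is asymptotically independent of the magnitude. No single gate seems to be of any use.

This reasoning gives the right answer for partitions, and for one prime. It fails for covers as soon as there are two primes. A sum of functions with short periods can follow a slowly varying curve at almost every integer, while rare large deviations keep its local averages constant. We determine exactly which curves can be followed at each budget.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Gates & Primes & Budget $J$ & Recoverable functions of $n/N$\\
\midrule
partition & any finite set & $o(N)$ & constants\\
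cover & one & $o(N)$ & constants\\
cover & two & $N^{\frac{k}{k+1}}\prec J\prec N^{\frac{k+1}{k+2}}$ & polynomials of degree $\le k$\\
cover & all & $\sqrt N\prec J$ & all continuous functions\\
cosine & one & $1\prec J$ & all continuous functions\\
\bottomrule
\end{tabular}
\caption{\textbf{What real-valued layers with no real input recover of the real place.} A continuous function is recoverable if it can be fitted to any accuracy on almost all inputs. We write $f\prec g$ for $f=o(g)$.}
\label{tab}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{An exact scaling law at two primes (Theorem~\ref{thm:main}(ii)).} For every continuous target, the optimal error is a step function of the exponent of the budget. It can jump only at $\frac12,\frac23,\frac34,\dots$, and its values are the errors of best polynomial approximation. The thresholds hold with no logarithmic loss.
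\item \textbf{A classification of the recoverable places (Theorem~\ref{thm:main}(i), (iii), (iv)).} With one prime, no missing place can be recovered with a power saving over the table. With any finite set of at least two primes, a missing place can be so recovered if and only if it is the place of the weights. For real weights the first threshold is $\frac12$, whatever the number of primes.
\item \textbf{A separation of the three gatings (Section~\ref{sec:arch}, Table~\ref{tab}).} Partitions, covers and cosines have the same closure but behave very differently on integer data. The same question separates proxi-adelic layers from fully adelic ones.
\end{itemize}
For three or more primes we bound the thresholds after the first, but we do not determine them.

\section{Background}

\paragraph{Proxi-adelic layers.}
The cover layer of \citet[Section~5.3]{guigon} is $(x,z)\mapsto\sum_U\ind_U(z)f_U(x)$, with $U$ ranging over finitely many balls of $\prod_i\Z_{p_i}$. When the real input is withheld, the experts $f_U$ become constants. Constant experts also describe their $\Q_\ell$-valued branch when $\ell$ is not an input prime (their Appendix~E). These are the layers studied here. Prime-indexed cosine features of integers are used for modular tasks by \citet{hwang}.

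\paragraph{Sums of periodic functions.}
On $\R$, a polynomial of degree $k$ is a sum of $k+1$ periodic functions and of no fewer \citep{mortola}; the summands are built from a Hamel basis. See \citet{farkas} for a survey of periodic decompositions. On $\Z$, a sum of functions of periods $h_1,\dots,h_r$ that vanishes at $h_1+\dots+h_r$ consecutive integers vanishes everywhere \citep{finewilf,sun}. Hence it can equal a non-constant polynomial of fixed degree on a whole interval of length $N$ only if $\sum h_i$ has order at least $N$. Our results describe what happens when $o(N)$ exceptions are allowed. We know of no earlier bounds for that problem.

\paragraph{Counting representations.}
The number $\rho(n)$ of ways to write $n$ as a non-negative integer combination of given integers is a sum of ``waves'' indexed by roots of unity. This goes back to Sylvester; see \citet[Chapters~1 and~8]{beck}. For two coprime integers $A,B$ it is Popoviciu's formula, which can be arranged as
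\begin{equation}\label{eq:pop}
\frac{n}{AB}=\Big\{\frac{\bar Bn}{A}\Big\}+\Big\{\frac{\bar An}{B}\Big\}-1+\rho(n),
\qquad B\bar B\equiv1\ (\mathrm{mod}\ A),\quad A\bar A\equiv1\ (\mathrm{mod}\ B).
\end{equation}
If $A$ and $B$ have larger order than $\sqrt N$, then $\rho(n)=0$ for almost all $n<N$, and \eqref{eq:pop} writes $n$ as a sum of two periodic functions there. Our construction starts from this observation.

\paragraph{Residue number systems.}
Estimating the size of an integer from its residues is a classical problem in computer arithmetic \citep{vu,kawamura}. A standard method adds fractions like those in \eqref{eq:pop} and then reduces modulo~$1$. A gated layer is linear in its gates and cannot perform that last step.

\section{Notations}

We write $\N=\{0,1,\dots\}$, $[N]=\{0,\dots,N-1\}$ and $\Delta_mf(n)=f(n+m)-f(n)$. Asymptotics are as $N\to\infty$. A property holds for \emph{almost all} $n\in[N]$ if it fails for $o(N)$ of them.

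\paragraph{Inputs and targets.}
Fix a set $S=\{p_1,\dots,p_M\}$ of $M\ge1$ primes and let $\Kp=\prod_i\Z_{p_i}$. An \emph{$S$-number} is a positive integer with no prime factor outside $S$. Fix also a place $v$ of $\Q$, with $\Q_\infty=\R$, and let $|\cdot|$ be the absolute value of $\Q_v$. Targets may depend on all places: they are continuous maps
\[
F\colon\Omega\to\Q_v,\qquad \Omega=[0,1]\times\Zh,\qquad \Zh=\prod_{p}\Z_p .
\]
For $(x,z)\in\Omega$, let $z_S\in\Kp$ be the projection of $z$. The \emph{coordinate at $v$} is $t_v=x$ if $v=\infty$, and $t_v=z_\ell$ if $v$ is a prime $\ell$. On integer data the target is $F_N(n)=F(n/N,n)$, for $n\in[N]$.

\paragraph{Layers.}
A \emph{gate} is the indicator of a ball of $\Kp$, that is, of a product of one ball per prime. On $\Z$ it is the indicator of a residue class modulo an $S$-number, called its \emph{modulus}. A \emph{layer of size $J$} is a $\Q_v$-linear combination of at most $J$ gates. A function whose period is an $S$-number $h$ is a layer of size $h$. Multiplying a layer by a gate does not increase its size.

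\begin{definition}[Error at a budget]
Let $J=J(N)\to\infty$. We define $\err_J(F)$ as the infimum of the $\varepsilon>0$ for which there are layers $G_N$ of size $J(N)$ with $|G_N(n)-F_N(n)|\le\varepsilon$ for almost all $n\in[N]$.
\end{definition}

\paragraph{Polynomial approximation.}
Let
\[
\Pi_k=\Big\{\sum_{j=0}^kc_j(z_S)\,t_v^{\,j}\ :\ c_j\in\cC(\Kp,\Q_v)\Big\},\qquad
E_k(F)=\inf_{P\in\Pi_k}\sup_\Omega|F-P|,
\]
and $E_\infty(F)=\lim_kE_k(F)$. Thus $E_0(F)$ is the error when the missing coordinates are ignored. Since $t_v$ is bounded, the infimum may be restricted to locally constant $c_j$. By the approximation theorems of Weierstrass and \citet{mahler}, $E_\infty(F)$ is the distance from $F$ to the continuous functions of $(z_S,t_v)$.

\section{The scaling law}

\begin{mdframed}[nobreak=true]
\begin{theorem}\label{thm:main}
Let $F\in\cC(\Omega,\Q_v)$ and $J(N)\to\infty$.
\begin{enumerate}[label=(\roman*)]
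\item If $M=1$ and $J=o(N)$, then $\err_J(F)=E_0(F)$.
\item If $M=2$, $k\in\N$, $N^{k/(k+1)}=o(J)$ and $J=o(N^{(k+1)/(k+2)})$, then
\[
\err_J(F)=E_k(F).
\]
\item If $M\ge2$, then $\err_{N^\alpha}(F)$ decreases to $E_\infty(F)$ as $\alpha$ increases to $1$. The limit is zero if and only if $F$ depends only on the places in $S\cup\{v\}$.
\item If $M\ge2$ and $v=\infty$, then $\err_{N^\alpha}(F)=E_0(F)$ for $0<\alpha<\frac12$, and $\err_{N^\alpha}(F)\le E_1(F)$ for $\alpha>\frac12$.
\end{enumerate}
\end{theorem}
\end{mdframed}

We prove the upper bounds first, then the lower bounds. The one extra ingredient needed for (iv) is proved in Appendix~\ref{app}.

A direct extension of \eqref{eq:pop} to degree $k$ would use $k+1$ pairwise coprime periods, which two primes cannot supply. We use a geometric progression of periods instead. Their common factors create unwanted polynomial terms, but each of these is a smaller instance of the same problem, and can be solved with the same periods.

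\begin{proposition}[Periodic decomposition with exceptions]\label{prop:dec}
Let $k\in\N$, let $a\ge2$ be real and let $A,B\ge a$ be coprime integers. Put $h_j=A^jB^{k-j}$ for $0\le j\le k$. For every $N\ge1$ and every $P\in\Q_v[X]$ of degree at most $k$, there are $h_j$-periodic functions $g_j\colon\Z\to\Q_v$ such that
\[
\#\{n\in[N]:P(n)\ne g_0(n)+\dots+g_k(n)\}\le C_k\,N^2/a^{k+1},
\]
where $C_k$ depends only on $k$.
\end{proposition}

\begin{proof}
We use induction on $k$. The case $k=0$ is clear, so let $k\ge1$. Call a function on $\N$ \emph{decomposable} if it satisfies the conclusion for every $N$, with a constant depending only on $k$. Decomposability is preserved by linear combinations of $O_k(1)$ terms. It is also preserved by the shifts $n\mapsto n+s$ with $0\le s\le k$, since $N+k\le(k+1)N$. These $k+1$ shifts of a polynomial of degree exactly $k$ span all polynomials of degree at most $k$. So it is enough to find one decomposable polynomial of degree $k$.

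Define $\rho$ by $\sum_{n\ge0}\rho(n)T^n=\prod_{j=0}^k(1-T^{h_j})^{-1}$. Partial fractions give
\[
\rho(n)=\sum_\zeta P_\zeta(n)\,\zeta^n\qquad(n\ge0).
\]
Here $\zeta$ ranges over the roots of unity for which $I_\zeta=\{j:\zeta^{h_j}=1\}$ is non-empty, and $P_\zeta$ is a polynomial of degree $|I_\zeta|-1$. In particular, $P_1\in\Q[X]$ has degree $k$.

For $j_0\le j_1$, the number $\gcd(h_{j_0},h_{j_1})=A^{j_0}B^{k-j_1}$ divides every $h_j$ with $j_0\le j\le j_1$. Hence each $I_\zeta$ is an interval, and it is all of $\{0,\dots,k\}$ only for $\zeta=1$. We may therefore write
\[
P_1=\rho-\sum_IW_I,\qquad W_I(n)=\sum_{\zeta:\,I_\zeta=I}P_\zeta(n)\zeta^n,
\]
where $I$ ranges over the proper non-empty subintervals of $\{0,\dots,k\}$. We show that each term on the right is decomposable.

\emph{The term $\rho$.} If $N\le a^k$, any function on $[N]$ extends to an $h_0$-periodic one. If $N\ge a^{k+1}$, the bound is trivial. Otherwise take all $g_j=0$. The number of $n\in[N]$ with $\rho(n)\ne0$ is at most
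\[
\prod_{j=0}^k\Big(1+\frac N{h_j}\Big)\le\Big(\frac{2N}{a^k}\Big)^{k+1}
=2^{k+1}N\Big(\frac N{a^{k+1}}\Big)^k\le2^{k+1}\frac{N^2}{a^{k+1}}.
\]

\emph{The terms $W_I$.} Let $I=\{j_0,\dots,j_1\}$, $i=j_1-j_0<k$ and $d=A^{j_0}B^{k-j_1}\ge a^{k-i}$. If $d\ge N$, the restriction of $W_I$ to $[N]$ extends to an $h_{j_0}$-periodic function, so assume $d<N$. Every $\zeta$ occurring in $W_I$ satisfies $\zeta^d=1$. Thus, for each $c\in[d]$, the map $t\mapsto W_I(c+dt)$ is a polynomial of degree at most $i$. Its coefficients are rational, because the Galois group permutes the terms of $W_I$.

By induction, outside $C_i\lceil N/d\rceil^2/a^{i+1}$ values of $t\in[\lceil N/d\rceil]$, this polynomial is a sum of functions of periods $A^jB^{i-j}$, $0\le j\le i$. Assemble these functions over all $c$. In the variable $n=c+dt$, their periods become $dA^jB^{i-j}=h_{j_0+j}$. The total number of exceptions is at most
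\[
d\,C_i\frac{(2N/d)^2}{a^{i+1}}\le4C_i\frac{N^2}{a^{k+1}}.\qedhere
\]
\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
Let $\varepsilon>E_k(F)$. If $k=0$, one fixed layer is within $\varepsilon$ of $F_N$ on $[N]$ for every $N$. If $k\ge1$ and $M\ge2$, then for all large $J$ and all $N$, some layer of size $J$ is within $\varepsilon$ of $F_N$ outside $O(N^2J^{-(k+1)/k})$ points of $[N]$. The implied constant does not depend on $J$ or $N$.
\end{proposition}

\begin{proof}
Choose an $S$-number $D$ and polynomials $P_c$ of degree at most $k$, for $c\in[D]$, such that $\sum_c\ind[z\equiv c\bmod D]\,P_c(t_v)$ is within $\varepsilon$ of $F$ on $\Omega$. For $k=0$ this is already a layer.

For $k\ge1$, let $p=\max(p_1,p_2)$ and define $a$ by $J=D(k+1)(pa)^k$. Take powers $A$ of $p_1$ and $B$ of $p_2$ in $[a,pa]$. On integer data $t_v$ equals $n/N$ or $n$, so each $P_c(t_v)$ is a polynomial in $n$. Replace it by the sum given by Proposition~\ref{prop:dec}, which is a layer of size $(k+1)(pa)^k$. The result is a layer of size $J$, with at most $DC_kN^2/a^{k+1}$ exceptions.
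\end{proof}

A layer may use an unbounded number of different moduli. The next lemma groups them into boundedly many periods.

\begin{lemma}[Reduction to few periods]\label{lem:few}
Fix an integer $s\ge1$. Let $G_N$ be layers of size $J$, and let $H=H(N)$ satisfy $2\le H\le N$ and $J=o(H)$. Let $A_i$ be the least power of $p_i$ with $A_i\ge H^{1/s}$. Then $G_N$ agrees, for almost all $n\in[N]$, with a sum of $\binom{s+M-2}{M-1}$ periodic functions, of periods
\[
A_1^{j_1}\cdots A_M^{j_M}=O\big(H^{(s+M-1)/s}\big),\qquad j_i\ge1,\quad j_1+\dots+j_M=s+M-1.
\]
\end{lemma}

\begin{proof}
Deleting the gates of modulus greater than $H$ changes at most $J(N/H+1)=o(N)$ values on $[N]$. It remains to show that every $S$-number $m\le H$ divides one of the listed periods.

Put $a=H^{1/s}$. Let $m_i$ be the $p_i$-part of $m$, and let $j_i\ge1$ be minimal with $m_i\le a^{j_i}$. Then $m_i$ divides $A_i^{j_i}$. Also $m_i\ge a^{j_i-1}$, with strict inequality when $j_i>1$. Since $m\le a^s$, this gives $\sum_i(j_i-1)\le s-1$. Increase $j_1$ until equality holds.
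\end{proof}

We now difference along the periods, as in the periodic decomposition problem. The summands may be very large, so we form the differences before discarding exceptional points, and only then average.

\begin{proposition}[Lower bound]\label{prop:lower}
Fix $r\ge1$ and $\varepsilon>0$. For each $N$, let $f_N=g_1+\dots+g_r$, where $g_i\colon\Z\to\Q_v$ has period an $S$-number $h_i=o(N)$. Suppose that $|f_N(n)-F_N(n)|\le\varepsilon$ for almost all $n\in[N]$. Then $E_{r-1}(F)\le\varepsilon$. If moreover $v=\infty$ and the $g_i$ are bounded uniformly in $N$, then $E_0(F)\le\varepsilon$.
\end{proposition}

\begin{proof}
Let $0<\eta\le\varepsilon$. By uniform continuity, there are an $S$-number $D$ and an integer $Q\ge1$ with no prime factor in $S$ such that
\begin{equation}\label{eq:DQ}
|F(x,z)-F(x,z')|\le\eta\quad\text{whenever }z\equiv z'\pmod{DQ}.
\end{equation}
Fix $y\in[0,1/r)$ and $e\in\{0,D\}$. The Chinese remainder theorem gives integers $m_i$ with
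\[
m_i\equiv0\pmod{Dh_i},\qquad m_i\equiv e\pmod Q,\qquad yN\le m_i<yN+DQh_i .
\]
Then $m_i\equiv e\pmod{DQ}$ and $m_i/N\to y$. Put $m_I=\sum_{i\in I}m_i$. Since $\Delta_{m_i}g_i=0$,
\begin{equation}\label{eq:cube}
\sum_{I\subset\{1,\dots,r\}}(-1)^{|I|}f_N(n+m_I)=0\qquad\text{for all }n\in\Z.
\end{equation}
Call $n\in[N]$ \emph{exceptional} if $|f_N(n)-F_N(n)|>\varepsilon$.

\emph{Real outputs.} Let $\tilde f_N$ equal $F_N$ at exceptional points and $f_N$ at the other points of $[N]$. These functions are uniformly bounded. View their restrictions to each class modulo $DQ$ as step functions of $n/N$. By weak compactness in $L^2[0,1]$, along a subsequence there are bounded functions $u_c$, for $c\in\Z/DQ\Z$, such that
\[
\frac{DQ}N\sum_{n\in[N],\ n\equiv c}\tilde f_N(n)\,\psi(n/N)\longrightarrow\int_0^1u_c\,\psi
\qquad\text{for all }\psi\in\cC([0,1],\R).
\]
By \eqref{eq:DQ}, for each $z\equiv c\pmod{DQ}$ we have $|u_c(x)-F(x,z)|\le\varepsilon+\eta$ for almost every $x$.

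Let $\psi$ have compact support in $(0,1-ry)$. Among the $n$ with $\psi(n/N)\ne0$, all but $o(N)$ satisfy \eqref{eq:cube} with $\tilde f_N$ in place of $f_N$. Multiply by $\frac{DQ}N\psi(n/N)$, sum over $n\equiv c$ and pass to the limit. As $\psi$ is arbitrary,
\begin{equation}\label{eq:limit}
\sum_{j=0}^r(-1)^j\binom rj u_{c+je}(x+jy)=0\qquad\text{for almost every }x\in(0,1-ry).
\end{equation}
The functions $u_c$ do not depend on $y$ or $e$. First take $e=0$, divide \eqref{eq:limit} by $y^r$ and let $y\to0$. The $r$-th distributional derivative of $u_c$ vanishes on $(0,1)$, so $u_c$ is a polynomial of degree less than $r$. Next take $y=0$ and $e=D$. The sequence $j\mapsto u_{c+jD}$ has zero $r$-th differences and is periodic, so it is constant. Hence $u_c$ depends only on $c$ modulo $D$.

The function $(x,z)\mapsto u_{z\bmod D}(x)$ thus lies in $\Pi_{r-1}$, and by continuity it is within $\varepsilon+\eta$ of $F$ everywhere. If the $g_i$ are uniformly bounded, then $f_N$ and $\tilde f_N$ have the same weak limits. Weak limits of bounded functions of period $o(N)$ are constant, so in that case this function lies in $\Pi_0$. Letting $\eta\to0$ proves both claims.

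\emph{$\ell$-adic outputs.} Since $[0,1]$ is connected, $F$ does not depend on $x$. Take $y=0$ and $e=D$. Given $c\in\Z$, for large $N$ there is an $n\equiv c\pmod{DQ}$ such that all the points $n+m_I$ lie in $[N]$ and none is exceptional. By the ultrametric inequality, $|f_N(n+m_I)-F(c+|I|D)|\le\varepsilon$ for all $I$. Then \eqref{eq:cube} gives $|\Delta_D^rF(c)|\le\varepsilon$.

This holds for every $c\in\Z$, so $|\Delta_D^jF(c)|\le\varepsilon$ for all $j\ge r$. Newton's formula reads $F(c+Dt)=\sum_{j\le t}\binom tj\Delta_D^jF(c)$ for $t\in\N$. It shows that
\[
\sum_{c\in[D]}\ind[z\equiv c\bmod D]\sum_{j<r}\binom{(z_\ell-c)/D}{j}\Delta_D^jF(c)\ \in\ \Pi_{r-1}
\]
is within $\varepsilon$ of $F$ at every $z\in\N$. Finally, $\N$ is dense in $\Zh$.
\end{proof}

\begin{proposition}[Bounded summands below the square root]\label{prop:sqrt}
Let $0<\alpha<\frac12$. Let $G_N$ be real layers of size $N^\alpha$ such that $|G_N(n)|\le L$ for almost all $n\in[N]$, with $L$ fixed. Then $G_N$ agrees, for almost all $n\in[N]$, with a sum of a fixed number of uniformly bounded periodic functions, whose periods are $S$-numbers of size $o(N)$ (proof in Appendix~\ref{app}).
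\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:upper} gives $\err_J(F)\le E_0(F)$ in all cases. For $M\ge2$ it also gives
\begin{equation}\label{eq:up}
N^{k/(k+1)}=o(J)\quad\Longrightarrow\quad\err_J(F)\le E_k(F).
\end{equation}
If $J=o(N^{s/(s+M-1)})$, choose $H$ with $J=o(H)$ and $H=o(N^{s/(s+M-1)})$. The periods in Lemma~\ref{lem:few} are then $o(N)$, and Proposition~\ref{prop:lower} gives
\begin{equation}\label{eq:low}
J=o\big(N^{s/(s+M-1)}\big)\quad\Longrightarrow\quad\err_J(F)\ge E_{r-1}(F),\qquad r=\binom{s+M-2}{M-1}.
\end{equation}
For $M=1$ we have $r=1$, which proves (i). For $M=2$ and $s=k+1$ we have $r=k+1$, so \eqref{eq:up} and \eqref{eq:low} match, which proves (ii).

For (iii), every $\alpha<1$ is smaller than $s/(s+M-1)$ for some $s$, so $\err_{N^\alpha}(F)\ge E_\infty(F)$. By \eqref{eq:up}, the limit is at most $E_k(F)$ for every $k$. For (iv), the upper bounds have just been given. The lower bound follows from Proposition~\ref{prop:sqrt} and the last claim of Proposition~\ref{prop:lower}.
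\end{proof}

\begin{remark}[An example]
Let $S=\{2,3\}$ and $v=\infty$. The target $F=|2x-1|$ has $E_0=E_1=\frac12$ and $E_2=E_3=\frac18$. So no layer of size $o(N^{2/3})$ improves on a constant, while every budget of order strictly between $N^{2/3}$ and $N^{4/5}$ has error exactly $\frac18$. The indicator of the multiples of $5$ keeps error $\frac12$ at every budget $N^\alpha$ with $\alpha<1$. If the same indicator is regarded as a $\Q_5$-valued target, its error tends to $0$ as $\alpha\to1$.
\end{remark}

\section{Architecture}\label{sec:arch}

\subsection{Layers that are accurate on every input}

A gate of modulus at least $N$ isolates one point of $[N]$. Each exception can therefore be repaired with one more gate. Taking $J=N^{2k/(2k+1)}$ in Proposition~\ref{prop:upper} balances the two costs.

\begin{corollary}\label{cor:uniform}
Let $M\ge2$, $k\ge1$ and $\varepsilon>E_k(F)$. There are layers of size $O(N^{2k/(2k+1)})$ that are within $\varepsilon$ of $F_N$ at every point of $[N]$. Consequently, Theorem~\ref{thm:main}(iii) remains true when no exceptions are allowed.
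\end{corollary}

For $M=2$ and $E_k(F)<\varepsilon<E_{k-1}(F)$, the exponent needed for accuracy $\varepsilon$ on every input thus lies between $1-\frac1{k+1}$ and $1-\frac1{2k+1}$.

\subsection{Partitions}

The recovery of a missing place depends on the balls being allowed to overlap.

\begin{proposition}
If the balls of each layer must partition $\Kp$, then $\err_J(F)=E_0(F)$ for every $M$ and every budget $J=o(N)$ with $J\to\infty$.
\end{proposition}

\begin{proof}
The layer in the case $k=0$ of Proposition~\ref{prop:upper} is a partition layer, which gives the upper bound. Conversely, let partition layers $G_N$ have accuracy $\varepsilon$ for almost all $n$. Take $\eta,D,Q$ as in \eqref{eq:DQ}, and $H$ with $J=o(H)$ and $H=o(N)$. Fix $c\in[D]$.

The balls of modulus at most $H$ cut almost all of $[N]\cap(c+D\Z)$ into disjoint progressions, whose moduli are $S$-numbers at most $DH$. By averaging, one of them has a proportion $o(1)$ of exceptional points. On it, $G_N$ is a constant $w_c$, and the pairs $(n/N,\,n\bmod Q)$ equidistribute in $[0,1]\times\Z/Q\Z$. So for large $N$, uniform continuity gives $|F(x,z)-w_c|\le\varepsilon+2\eta$ for all $x$ and all $z\equiv c\pmod D$. Hence $E_0(F)\le\varepsilon+2\eta$.
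\end{proof}

\subsection{Cosine gates}

On integers, the Fourier gates of \citet[Section~5.4]{guigon} at one prime $p$ are the functions $n\mapsto\cos(2\pi\gamma(n-c)/p^s)$. They recover every place at once.

\begin{proposition}
Let $F\in\cC(\Omega,\R)$ and $\varepsilon>0$. There is a $J$ such that, for all large $N$, some combination of $J$ cosine gates at the prime $p$ is within $\varepsilon$ of $F_N$ on $[N]$.
\end{proposition}

\begin{proof}
By the Stone--Weierstrass theorem, $F$ is within $\varepsilon/2$ of a finite combination of functions $\cos2\pi(\xi x+bz/Q+\varphi)$, with $\xi,\varphi\in\R$ and integers $b,Q$. On integer data each has the form $\cos2\pi(\theta n+\varphi)$. Take $p^s\ge N^2$. Choose $\gamma$ prime to $p$ with $\gamma/p^s\equiv\theta+O(p^{-s})$ modulo $1$, and then $c$ with $-\gamma c/p^s\equiv\varphi+O(p^{-s})$ modulo $1$. The resulting gate has error $O(1/N)$ on $[N]$.
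\end{proof}

\subsection{Fully adelic layers}

By \eqref{eq:low}, for every finite $S$ and every $\alpha<1$, only polynomials of bounded degree in $n/N$ are recoverable with $N^\alpha$ gates. This restriction disappears when all primes are available.

\begin{proposition}\label{prop:all}
Allow gates of arbitrary modulus, and let $F\in\cC(\Omega,\R)$. If $\sqrt N=o(J)$, then $\err_J(F)=0$. Any fixed accuracy can be reached on every input with $O(N^{2/3})$ gates.
\end{proposition}

\begin{proof}
The target is a uniform limit of functions that are polynomial in $x$ on each class modulo some integer. As in Propositions~\ref{prop:dec} and~\ref{prop:upper}, it is then enough to treat one polynomial of each fixed degree $k\ge1$.

We use the moduli of G\"odel's $\beta$-function: $h_j=1+jq$ for $1\le j\le k+1$, where $k!$ divides $q$. They are pairwise coprime, so all poles of $\prod_j(1-T^{h_j})^{-1}$ other than $1$ are simple. The coefficient $\rho(n)$ of this series is therefore a polynomial of degree $k$ plus a sum of $h_j$-periodic functions, and that sum is a layer of size $O(q)$.

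If $n\in[N]$ and $\rho(n)\ne0$, then $n=s+qt$ for integers $0\le s\le t\le N/q$. So there are at most $(1+N/q)^2$ exceptions. For the first claim take $\sqrt N=o(q)$ and $q=o(J)$. For the second take $q$ of order $N^{2/3}$ and repair the exceptions.
\end{proof}

\section{Discussion and Perspectives}

\paragraph{Scope.}
The density theorem of \citet{guigon} takes the same form for any number of primes. On integer data, the second prime changes what a layer can express, because two primes supply coprime moduli. Our results concern representation only. The layers we construct depend on $N$, have weights that grow with $N$, and rely on cancellation. We make no claim that training would find them.

\paragraph{More than two primes.}
For fixed $M\ge3$, the bounds \eqref{eq:up} and \eqref{eq:low} place the exponent at which degree $k$ appears between $1-O(k^{-1/(M-1)})$ and $k/(k+1)$. For real outputs and $k=1$, Theorem~\ref{thm:main}(iv) shows that the upper value is correct. We do not know whether a third prime lowers any later threshold. Proposition~\ref{prop:all} shows that three suitably chosen coprime moduli already give quadratics just above $\sqrt N$. A proof that a third prime does not help would thus have to use more about prime powers than their coprimality.

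\paragraph{Other open exponents.}
We have not determined the exact exponents for accuracy on every input (Corollary~\ref{cor:uniform}), nor whether $\sqrt N$ is optimal in Proposition~\ref{prop:all}.

\begin{thebibliography}{99}
\bibitem[Beck and Robins(2015)]{beck} M.~Beck and S.~Robins. \emph{Computing the Continuous Discretely}. Springer, 2nd edition, 2015.
\bibitem[Blum et~al.(1993)]{blr} M.~Blum, M.~Luby and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.} 47, 1993.
\bibitem[Farkas and R\'ev\'esz(2013)]{farkas} B.~Farkas and Sz.~R\'ev\'esz. The periodic decomposition problem. arXiv:1312.3798, 2013.
\bibitem[Fine and Wilf(1965)]{finewilf} N.~J. Fine and H.~S. Wilf. Uniqueness theorems for periodic functions. \emph{Proc. Amer. Math. Soc.} 16, 1965.
\bibitem[Guigon et~al.(2026)]{guigon} M.~Guigon, L.~Dixon, J.~Randon-Furling and M.~E. Sander. Adelic neural network architectures via universal approximation. arXiv:2611.35077, 2026.
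\bibitem[Hwang et~al.(2026)]{hwang} H.~Hwang, S.~Bae and D.~Lee. Prime Fourier embeddings: a principled basis for modular arithmetic. arXiv:2606.23044, 2026.
\bibitem[Hyers(1941)]{hyers} D.~H. Hyers. On the stability of the linear functional equation. \emph{Proc. Nat. Acad. Sci. USA} 27, 1941.
\bibitem[Kawamura et~al.(2021)]{kawamura} S.~Kawamura, Y.~Komano, H.~Shimizu, S.~Osuka, D.~Fujimoto, Y.~Hayashi and K.~Imafuku. Efficient algorithms for sign detection in RNS using approximate reciprocals. \emph{IEICE Trans. Fundamentals} E104-A, 2021.
\bibitem[Mahler(1958)]{mahler} K.~Mahler. An interpolation series for continuous functions of a $p$-adic variable. \emph{J. Reine Angew. Math.} 199, 1958.
\bibitem[Mortola and Peirone(1999)]{mortola} S.~Mortola and R.~Peirone. The sum of periodic functions. \emph{Boll. Unione Mat. Ital.} (8) 2-B, 1999.
\bibitem[Sun(2005)]{sun} Z.-W. Sun. A local-global theorem on periodic maps. \emph{J. Algebra} 293, 2005. arXiv:math/0404137.
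\bibitem[Vu(1985)]{vu} T.~V. Vu. Efficient implementations of the Chinese remainder theorem for sign detection and residue decoding. \emph{IEEE Trans. Comput.} C-34, 1985.
\end{thebibliography}

\appendix
\section{The square-root threshold for any number of primes}\label{app}

We first show that a repeated difference on a finite group can be replaced by a single one. The argument combines the self-correction of \citet{blr} with the stability of additive maps in the sense of \citet{hyers}.

\begin{lemma}\label{lem:blr}
Let $\Gamma$ be a finite abelian group, $g\colon\Gamma\to\R$ and $L>0$. For independent uniform $x,\gamma,\gamma'\in\Gamma$,
\[
\Pr\big(|\Delta_\gamma g(x)|>7L\big)\le20\,\Pr\big(|\Delta_\gamma\Delta_{\gamma'}g(x)|>L\big).
\]
\end{lemma}

\begin{proof}
Let $\eta$ be the probability on the right. We may assume $\eta<1/20$. For fixed $\gamma$, put $\eta_\gamma=\Pr_{x,x'}(|\Delta_\gamma g(x)-\Delta_\gamma g(x')|>L)$, with $x,x'$ independent and uniform. The mean of $\eta_\gamma$ is $\eta$. Call $\gamma$ \emph{good} if $\eta_\gamma\le1/10$. The proportion of elements that are not good is at most $10\eta<1/2$.

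For good $\gamma$, fixing a suitable $x'$ gives a number $\phi(\gamma)$ with $\Pr_x(|\Delta_\gamma g(x)-\phi(\gamma)|>L)\le\eta_\gamma$. Every other $\gamma$ is a sum $\gamma_1+\gamma_2$ of two good elements; choose one such sum and set $\phi(\gamma)=\phi(\gamma_1)+\phi(\gamma_2)$. The identity
\[
\Delta_{\gamma_1+\gamma_2}g(x)=\Delta_{\gamma_1}g(x+\gamma_2)+\Delta_{\gamma_2}g(x)
\]
shows that $\Pr_x(|\Delta_\gamma g(x)-\phi(\gamma)|>2L)\le1/5$ for every $\gamma\in\Gamma$.

Now let $\gamma_1,\gamma_2$ be arbitrary. Some $x$ makes all three terms of the identity lie within $2L$ of the corresponding values of $\phi$. Hence $|\phi(\gamma_1+\gamma_2)-\phi(\gamma_1)-\phi(\gamma_2)|\le6L$. Averaging over $\gamma_2$ gives $|\phi(\gamma_1)|\le6L$. Thus $\Pr_x(|\Delta_\gamma g(x)|>7L)\le\eta_\gamma$ for good $\gamma$, and the probability to be bounded is at most $\eta+10\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
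Choose $\beta>\alpha$ and $s$ with $\beta(s+M-1)/s<\frac12$, and apply Lemma~\ref{lem:few} with $H=N^\beta$. Let $\cD_0$ be the set of $\bj\in\N^M$ with $\sum_ij_i\le s+M-1$, and put $d_\bj=\prod_iA_i^{j_i}$. Then $d_\bj=o(\sqrt N)$ for all $\bj\in\cD_0$.

Call a sequence of real random variables $X_N$ \emph{essentially bounded} if $\Pr(|X_N|>L')\to0$ for some constant $L'$. We regard a function on a finite set as a random variable under the uniform distribution. The proposition is the case $\cD=\cD_0$ of the following claim.

\smallskip
\emph{Let $\cD\subset\cD_0$ be non-empty and downward closed for the coordinatewise order. Suppose that $f=\sum_{\bj\in\cD}g_\bj$ is essentially bounded on $[N]$, where $g_\bj$ is $d_\bj$-periodic. Then $f$ agrees for almost all $n\in[N]$ with a sum of the same form whose terms are uniformly bounded.}
\smallskip

We use induction on $|\cD|$. If $\cD=\{0\}$, then $f$ is constant and the claim is clear. Otherwise let $\bj\ne0$ be maximal in $\cD$, and write $d=d_\bj$ and $g=g_\bj$. When $j_i\ge1$, let $\Gamma_i$ be the subgroup of $\Z/d\Z$ generated by $d/A_i$. It has order $A_i$.

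\emph{Isolating $g$.} For each other $\bj'\in\cD$, choose an index $i=i(\bj')$ with $j'_i<j_i$, and let $m=\lcm(d_{\bj'},d/A_i)$. Then $\gcd(m,d)=d/A_i$. Let $\gamma_{\bj'}=tm$, with $t$ uniform in $[A_i]$ and chosen independently for each $\bj'$. This is a multiple of $d_{\bj'}$, it is at most $d\,d_{\bj'}=o(N)$, and modulo $d$ it is uniform in $\Gamma_i$.

Take $x$ uniform in $[\,d\lfloor N/(2d)\rfloor\,]$. Since $\Delta_{\gamma_{\bj'}}$ annihilates $g_{\bj'}$,
\[
\Big(\prod_{\bj'\ne\bj}\Delta_{\gamma_{\bj'}}\Big)g(x)=\Big(\prod_{\bj'\ne\bj}\Delta_{\gamma_{\bj'}}\Big)f(x).
\]
The right side involves $f$ at boundedly many random points of $[N]$, each of which takes any given value with probability $O(1/N)$. So it is essentially bounded. The left side depends only on residues modulo $d$, and $x$ is uniform modulo $d$.

\emph{Removing repetitions.} Suppose that two of the increments range over the same $\Gamma_i$. Condition on all the other increments and on the coset $x+\Gamma_i$, apply Lemma~\ref{lem:blr} on that coset, and average. This deletes one of the two differences and preserves essential boundedness. After boundedly many such steps, we find that
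\[
\Big(\prod_{i\in I}\Delta_{\gamma_i}\Big)g(x)\quad\text{is essentially bounded},
\]
where $I$ is the set of indices $i(\bj')$, and $x\in\Z/d\Z$ and $\gamma_i\in\Gamma_i$ are independent and uniform.

\emph{Splitting off a bounded term.} The groups $\Gamma_i$ have coprime orders, so their sum $\Gamma=\bigoplus_{i\in I}\Gamma_i$ is direct. Choose a uniformly random base point in each coset of $\Gamma$. If $x^*$ is the base point of $x+\Gamma$, write $x^*-x=\sum_{i\in I}\gamma_i(x)$ with $\gamma_i(x)\in\Gamma_i$, and set
\[
b(x)=\sum_{I'\subset I}(-1)^{|I'|}\,g\Big(x+\sum_{i\in I'}\gamma_i(x)\Big).
\]
For each $x$, the $\gamma_i(x)$ are independent and uniform. By averaging, the base points can therefore be fixed so that $b$ is essentially bounded on $\Z/d\Z$, and hence on $[N]$.

The term $I'=\emptyset$ is $g(x)$. A term with $i\in I'$ is unchanged when $x$ is translated by $\Gamma_i$, so it has period $d/A_i$. This period belongs to an element of $\cD\setminus\{\bj\}$, because $\cD$ is downward closed. Thus $f-b$ is an essentially bounded sum indexed by $\cD\setminus\{\bj\}$, and the induction hypothesis applies to it. Finally, truncating $b$ at a suitable constant gives a uniformly bounded $d$-periodic function that equals $b$ for almost all $n\in[N]$. This proves the claim.
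\end{proof}

\end{document}
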